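\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}{Example}[section]
\newtheorem{defn}{Definition}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\CV}{\mathcal V}
\newcommand{\CB}{\mathcal B}
\newcommand{\CD}{\mathcal D}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}
\newcommand{\fc}{\mathfrak c}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fl}{\mathfrak l}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fn}{\mathfrak n}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fr}{\mathfrak r}
\newcommand{\fs}{\mathfrak s}
\newcommand{\fz}{\mathfrak z}
\newcommand{\bk}{\mathbf k}
\newcommand{\bG}{\boldsymbol\Gamma}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\codim}{codim}
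\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\dl}{dl}

\begin{document}

\title[Symmetry Algebras of Linearizable Control Systems]
{Symmetry Algebras of Static Feedback Linearizable Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Klotz and Vassiliou showed that the quotient of a static feedback linearizable control system by a group of control admissible symmetries is again linearizable. We determine, locally, which groups can occur in this statement. Let $\fg$ be a finite-dimensional real Lie algebra with Levi factor $\fs$ and radical $\fr$. Let $d(\fs)$ be the least codimension of a subalgebra of $\fs$ containing no nonzero ideal. Let $q(\fr)$ be the least length of a subnormal series of $\fr$ in which each factor is abelian or is the algebra of translations and homotheties of a vector space. We prove that $\fg$ acts locally by control admissible symmetries on some static feedback linearizable system with $m\geq1$ controls if and only if $m\geq d(\fs)+q(\fr)$. Here symmetries preserve time but may depend on it. The same number decides which normal subgroups can give a linearizable quotient of some bracket generating invariant system with $m$ controls. It also obstructs cascade linearization, equivariant flat outputs and linearizing compensators that preserve the symmetry. We illustrate the results with the nonholonomic integrator and the PVTOL system.
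\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

Let $\CV$ be a control system and $G$ a Lie group of control admissible symmetries of $\CV$. In \cite{KV25} Klotz and Vassiliou prove that if $\CV$ is static feedback linearizable then so is $\CV/G$, and they compute the signature of the quotient. Their theorem takes the group as given. This paper asks which groups there are:
\begin{quote}
\emph{Which Lie algebras act by control admissible symmetries on a static feedback linearizable system with $m$ controls?}
\end{quote}

One might expect no restriction, since the number of states is arbitrary and the symmetries of a Brunovsk\'y normal form depend on arbitrary functions. Indeed, if linearizability is dropped then every Lie algebra acts on a bracket generating system with one control (Theorem \ref{quotientThm}). Linearizability, however, requires a definite number of controls. For a finite-dimensional real Lie algebra $\fg=\fs\ltimes\fr$ we show that a local action exists precisely when $m$ is at least
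\[
\nu(\fg)=d(\fs)+q(\fr),
\]
where $d$ and $q$ are as in the abstract. In particular, the answer does not depend on how $\fs$ acts on $\fr$. For a nilpotent algebra $\nu$ is the derived length. For the sum of $N$ copies of $\mathfrak{so}(3)$ it is $\lceil 3N/2\rceil$.

The question also matters for systems that are not static feedback linearizable. Linearizable quotients, the reduced systems of the cascade method \cite{CKV24}, and closed loops with invariant linearizing compensators are all Brunovsk\'y forms that inherit some symmetry. The number $\nu$ can exclude each of these using only the multiplication table of $\fg$.

\subsection{Outline of Paper}

All objects are smooth, all constructions are local, and all Lie algebras are real and finite-dimensional.

\begin{itemize}
\item Section \ref{symSect} fixes terminology and recalls the symmetries of a Brunovsk\'y form.
\item Section \ref{algSect} introduces $\nu$ and a finite set of ideals of $\fg$. Its main result is that every subalgebra of codimension $e$ contains one of these ideals, $\fb$, with $\nu(\fg/\fb)\leq e$.
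\item Section \ref{obstructionSect} proves that $\nu(\fg)$ controls are necessary, and gives a bound for symmetries that need not preserve time.
\item Section \ref{constructionSect} constructs actions with $\nu(\fg)$ controls. This completes the main result, Theorem \ref{mainThm}.
\item Section \ref{quotientSect} contains the applications to quotients and to dynamic feedback.
\item Section \ref{pvtolSect} treats the PVTOL system, and Section \ref{openSect} states an open question.
\end{itemize}

\subsection{Relation to Other Work}

Symmetries of Brunovsk\'y forms were studied by Gardner, Shadwick and Wilkens \cite{GSW89}. Control admissible actions and their quotients come from \cite{DTV18}. When all chains have the same length and the symmetries do not depend on time, our question becomes Lie's problem of listing the Lie algebras of vector fields on $\R^m$; see \cite{GKO92} for the real plane. Chains of different lengths allow more actions, and this is what makes a closed formula possible for every $m$.

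The closest earlier obstruction is due to Epstein and Thurston \cite{ET79}; see also \cite{Hir12,MP14}. A solvable Lie algebra acting effectively on an $e$-manifold has derived length at most $e+1$, and at most $e$ if it is nilpotent. Corollary \ref{ETcor} refines this bound and extends it to all Lie algebras. On Brunovsk\'y forms the refined bound is attained for every algebra.

Flat outputs that preserve a symmetry were introduced by Martin, Murray and Rouchon \cite{MMR97}; see also \cite{CR12}. Welde, Kvalheim and Kumar \cite{WKK22} construct such outputs for mechanical systems in which $\dim G$ equals the number of controls. Corollary \ref{dynamicCor} gives a necessary condition for groups of any dimension.

Three ingredients of the proofs are classical. One is the division of primitive Lie algebras into semisimple and affine types. Another is Ovsiannikov's stabilization argument for prolonged actions \cite[Chapter 5]{Olv95}. The third is the idea, from the wreath product embedding of Krasner and Kaloujnine \cite{KK51}, of letting a normal subgroup act through functions on the quotient group.

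\section{Brunovsk\'y Forms and Their Symmetries}\label{symSect}

As in \cite{KV25}, we represent the control system $\dot x=f(t,x,u)$, with $n$ states, $m$ controls and $\partial f/\partial u$ of rank $m$, by the distribution
\[
\CV=\spn\{\partial_t+f^i\partial_{x^i},\ \partial_{u^1},\dots,\partial_{u^m}\}
\]
on the manifold $M$ of the variables $(t,x,u)$. Its derived bundles are denoted by $\CV^{(j)}$.

\begin{defn}
An \emph{action} of $\fg$ on a manifold is a homomorphism from $\fg$ to its vector fields. We use the same letter for an element of $\fg$ and its vector field. The action is \emph{effective} if no nonzero element vanishes on a nonempty open set, and \emph{free} if no nonzero element vanishes at any point. A \emph{control action} on $(M,\CV)$ is an action by infinitesimal symmetries of $\CV$ that annihilate $t$.
\end{defn}

\begin{defn}[\cite{DTV18}]
A control action is \emph{control admissible} if its projection to $(t,x)$-space is free, $\dim\fg<n$, and the sub-bundle $\bG$ spanned by $\fg$ satisfies $\bG\cap\CV^{(1)}=0$.
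\end{defn}

The definition in \cite{DTV18} also asks for a regular action, which holds after restriction to a Frobenius chart of $\bG$. A control admissible action is effective. Its quotient $\CV/G$ by the local group $G$ is a control system with $m$ controls \cite{DTV18}.

Let $\bk=(k_1,\dots,k_m)$ be a list of nonnegative integers. Let $J^{\bk}$ have coordinates $t$ and $z^a_j$, where $1\leq a\leq m$ and $0\leq j\leq k_a$. We call the variables with a given $a$ a \emph{chain} of order $k_a$. Write $\bk+i=(k_1+i,\dots,k_m+i)$, and let $D=\partial_t+\sum_{a,j}z^a_{j+1}\partial_{z^a_j}$ be the total derivative.

If all $k_a\geq1$ then $J^{\bk}$ carries the Brunovsk\'y normal form
\[
\CB_\kappa=\spn\Big\{\partial_t+\sum_a\sum_{j<k_a}z^a_{j+1}\partial_{z^a_j},\ \partial_{z^1_{k_1}},\dots,\partial_{z^m_{k_m}}\Big\}.
\]
Its signature is $\kappa=\langle\rho_1,\dots,\rho_k\rangle$, where $k=\max k_a$ and $\rho_j$ is the number of chains of order $j$. A system is \emph{static feedback linearizable} if it is locally equivalent to some $\CB_\kappa$ by a transformation $(t,x,u)\mapsto(t,\theta(t,x),\psi(t,x,u))$.

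\begin{defn}
A vector field on an open subset of $J^{\bk}$ is \emph{triangular} if it has the form
\[
Y=\sum_a\sum_{j=0}^{k_a}(D^j\phi^a_Y)\,\partial_{z^a_j},
\]
where $\phi^a_Y$ depends only on $t$ and on the $z^b_l$ with $l\leq k_b-k_a$.
\end{defn}

The same functions $\phi^a_Y$ define a triangular field on $J^{\bk+i}$ for each $i\geq0$, called the \emph{prolongation} of $Y$. The infinite prolongation is the unique field that annihilates $t$, commutes with $D$ and sends $z^a_0$ to $\phi^a_Y$. Hence prolongation preserves brackets. The next lemma is well known; compare \cite{GSW89}.

\begin{lem}\label{triangularLem}
On a coordinate box, the infinitesimal symmetries of $\CB_\kappa$ that annihilate $t$ are exactly the triangular fields.
\end{lem}

\begin{proof}
If $Yt=0$ then, for $j<k_a$,
\begin{equation}\label{contactEq}
\mathcal L_Y(dz^a_j-z^a_{j+1}dt)=d(Yz^a_j)-(Yz^a_{j+1})\,dt.
\end{equation}
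When $Y$ is triangular, $Yz^a_j$ does not involve the controls and $Yz^a_{j+1}=D(Yz^a_j)$. So \eqref{contactEq} annihilates $\CB_\kappa$, and $Y$ is a symmetry.

Conversely, a symmetry with $Yt=0$ preserves each bundle
\begin{equation}\label{bryantEq}
\CB_\kappa^{(i)}\cap\ker dt=\spn\{\partial_{z^b_l}\mid l\geq k_b-i\},
\end{equation}
and so maps its first integrals to first integrals. Taking $i=k_a-1$ shows that $\phi^a_Y=Yz^a_0$ depends only on the permitted variables. Evaluating \eqref{contactEq} on $\CB_\kappa$ then gives $Yz^a_j=D^j\phi^a_Y$ by induction on $j$.
\end{proof}

\section{A Numerical Invariant of Lie Algebras}\label{algSect}

\subsection{Definition and first properties}

\begin{defn}
A Lie algebra is \emph{quasi-abelian} if there is a linear form $\chi$ on it such that
\[
[x,y]=\chi(x)y-\chi(y)x\qquad\text{for all }x,y.
\]
\end{defn}

Such an algebra is either abelian or of the form $\R\ltimes\R^p$ with $\R$ acting by scalars. Every linear subspace of it is a quasi-abelian subalgebra.

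\begin{defn}
For $\fr$ solvable, $q(\fr)$ is the least length $q$ of a series $\fr=\fr_0\supset\dots\supset\fr_q=0$ in which each $\fr_i$ is an ideal of $\fr_{i-1}$ with quasi-abelian quotient. For $\fs$ semisimple, $d(\fs)$ is the least codimension of a subalgebra containing no nonzero ideal of $\fs$. For $\fg$ with radical $\fr$, put
\[
\nu(\fg)=d(\fg/\fr)+q(\fr).
\]
\end{defn}

Intersecting a series with a subalgebra shows that $q$ does not increase on passing to subalgebras. A nilpotent quasi-abelian algebra is abelian, so $q$ equals the derived length $\dl$ on nilpotent algebras. Since $[\fr,\fr]$ is nilpotent,
\begin{equation}\label{dlEq}
\dl(\fr)-1\leq q(\fr)\leq\dl(\fr).
\end{equation}

\begin{lem}\label{subaddLem}
If $\fa$ is an ideal of $\fg$ then $\nu(\fg)\leq\nu(\fa)+\nu(\fg/\fa)$.
\end{lem}

\begin{proof}
The radicals of $\fa$ and $\fg/\fa$ are $\fa\cap\fr$ and $\fr/(\fa\cap\fr)$. Concatenating series for these gives a series for $\fr$. The algebra $\fg/\fr$ is the direct sum of the Levi quotients $\fs_1$ of $\fa$ and $\fs_2$ of $\fg/\fa$. If the subalgebras $\fh_i\subset\fs_i$ contain no simple ideal then neither does $\fh_1\oplus\fh_2$. Hence $d(\fg/\fr)\leq d(\fs_1)+d(\fs_2)$.
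\end{proof}

\subsection{Distinguished ideals}

The isotropy algebras that we shall meet vary from point to point, and so may the ideals they contain. To control this we single out finitely many ideals.

Let $W(\fa)$ consist of the zero form and the characters by which $\fa$ acts on the one-dimensional composition factors of its adjoint module. This is a finite set. For $\chi\in W(\fa)$ put
\[
\{x,y\}=[x,y]-\chi(x)y+\chi(y)x,\qquad \fa^\chi=\spn\big\{\{x,y\}\mid x,y\in\fa\big\}.
\]
Since $\chi$ vanishes on $[\fa,\fa]$, we have $\chi(\{x,y\})=0$ and
\[
[z,\{x,y\}]=\{[z,x],y\}+\{x,[z,y]\}.
\]
So $\fa^\chi$ is an ideal and $\fa/\fa^\chi$ is quasi-abelian.

\begin{defn}
An ideal of $\fa$ is \emph{elementary} if it has semisimple quotient or equals $\fa^\chi$ for some $\chi\in W(\fa)$. A subalgebra is \emph{distinguished} if it is reached from $\fa$ by passing to an elementary ideal zero or more times. The set of distinguished subalgebras is denoted by $\CD(\fa)$.
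\end{defn}

By definition, $\CD(\fb)\subset\CD(\fa)$ whenever $\fb\in\CD(\fa)$.

\begin{lem}\label{distLem}
Let $\fa$ be a Lie algebra and $\fc$ an ideal of $\fa$.
\begin{enumerate}
\item The set $\CD(\fa)$ is finite and consists of ideals of $\fa$.
\item If $\fa/\fc$ is quasi-abelian then $\fa^\chi\subset\fc$ for some $\chi\in W(\fa)$.
\item Let $\fb_0$ be the preimage in $\fa$ of the radical of $\fa/\fc$, and let $q=q(\fb_0/\fc)$. There is a series $\fb_0\supset\dots\supset\fb_q$ in $\CD(\fa)$ with quasi-abelian quotients and $\fb_q\subset\fc$. In particular, $\nu(\fa/\fb_q)\leq\nu(\fa/\fc)$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) An ideal with semisimple quotient contains the radical and corresponds to a set of simple ideals of the Levi quotient. So there are finitely many elementary ideals, and $\CD(\fa)$ is finite by induction on dimension. Automorphisms permute the elementary ideals, so a one-parameter group of automorphisms fixes each of them. Thus elementary ideals are stable under all derivations. By induction, so are all members of $\CD(\fa)$.

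(2) If $\fa/\fc$ is abelian, take $\chi=0$. Otherwise $\dim\fa/\fc\geq2$. Let $\chi$ be its defining form and choose $y\neq0$ in $\fa/\fc$ with $\chi(y)=0$. Then $[x,y]=\chi(x)y$ for all $x$. By the Jordan--H\"older theorem the pullback of $\chi$ lies in $W(\fa)$, and clearly $\fa^\chi\subset\fc$.

(3) Let $\fb_0=\fc_0\supset\dots\supset\fc_q=\fc$ be the preimage of a shortest series for $\fb_0/\fc$. We have $\fb_0\in\CD(\fa)$. Suppose that $\fb_{i-1}\subset\fc_{i-1}$ has been chosen. Then $\fb_{i-1}/(\fb_{i-1}\cap\fc_i)$ embeds in $\fc_{i-1}/\fc_i$, so it is quasi-abelian. By (2) we may choose $\fb_i=\fb_{i-1}^\chi\subset\fc_i$. The final inequality follows from Lemma \ref{subaddLem}.
\end{proof}

Part (2) and the monotonicity of $q$ give a finite recursion for a nonzero solvable algebra:
\begin{equation}\label{recursionEq}
q(\fr)=1+\min_{\chi\in W(\fr)}q(\fr^\chi).
\end{equation}

\begin{exmp}\label{oscillatorExmp}
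Extend the Heisenberg algebra $[P,Q]=Z$ by an element $A$ commuting with $Z$. If $[A,P]=P$ and $[A,Q]=-Q$, then $\spn\{Q,Z\}$ is an abelian ideal with quasi-abelian quotient, and $q=2$. If instead $[A,P]=Q$ and $[A,Q]=-P$, we obtain the oscillator algebra. Here $W=\{0\}$, and \eqref{recursionEq} gives $q=3$. Both algebras have derived length $3$, so both values in \eqref{dlEq} occur.
\end{exmp}

\subsection{Subalgebras of given codimension}

\begin{lem}\label{primitiveLem}
Let $\fm$ be a maximal proper subalgebra of $\fp$, of codimension $e$, containing no nonzero ideal of $\fp$. Then $\nu(\fp)\leq e$.
\end{lem}

\begin{proof}
For $\fp$ semisimple this is the definition of $d$. Otherwise let $V$ be a minimal nonzero abelian ideal. Maximality gives $\fp=\fm+V$. The centralizer of $V$ in $\fm$ is normalized by $\fm$ and by $V$, so it is zero. Hence $\fp=\fm\ltimes V$ and $\dim V=e$, and $\fm$ acts faithfully and irreducibly on $V$. It follows that $\fm$ is reductive, say $\fm=\fl\oplus\fz$ with $\fl$ semisimple and $\fz$ central.

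By Schur's lemma, the associative algebra $\mathbb F$ generated by $\fz$ and the identity of $V$ is a field, isomorphic to $\R$ or $\mathbb C$. Put $f=\dim_\R\mathbb F$. The radical of $\fp$ is $\fz\ltimes V$. It is quasi-abelian if $f=1$, and it has derived length at most $2$ in any case. Thus $q(\fz\ltimes V)\leq f$.

The vectors annihilated by a simple ideal of $\fl$ form a proper subspace of $V$. Choose $v\neq0$ outside these finitely many subspaces. Since $\fl$ acts $\mathbb F$-linearly, the stabilizer of $\mathbb Fv$ in $\fl$ is the kernel of the map $\fl\to V/\mathbb Fv$, $x\mapsto xv$. It therefore has codimension at most $e-f$. A simple ideal contained in it would act on $\mathbb Fv$ through the commutative algebra $\mathbb F$, and so would annihilate $v$. Hence there is no such ideal, and $d(\fl)\leq e-f$.
\end{proof}

\begin{prop}\label{keyProp}
Every subalgebra $\fh$ of a Lie algebra $\fa$ contains some $\fb\in\CD(\fa)$ with $\nu(\fa/\fb)\leq\codim\fh$.
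\end{prop}

\begin{proof}
We use induction on $e=\codim\fh$, for all $\fa$ at once. If $e=0$, take $\fb=\fa$. Otherwise let $\fm\supset\fh$ be a maximal proper subalgebra, of codimension $e'\geq1$. Let $\fc$ be the largest ideal of $\fa$ contained in $\fm$. Lemma \ref{primitiveLem} gives $\nu(\fa/\fc)\leq e'$. By Lemma \ref{distLem}(3) there is $\fb'\in\CD(\fa)$ with $\fb'\subset\fm$ and $\nu(\fa/\fb')\leq e'$.

The space $\fb'/(\fb'\cap\fh)$ embeds in $\fm/\fh$, which has dimension $e-e'$. By induction there is $\fb\in\CD(\fb')\subset\CD(\fa)$ with $\fb\subset\fb'\cap\fh$ and $\nu(\fb'/\fb)\leq e-e'$. Lemma \ref{subaddLem} now gives $\nu(\fa/\fb)\leq e$.
\end{proof}

We shall use this in the following form.

\begin{lem}\label{familyLem}
Let $U$ be a nonempty manifold. For $p\in U$ let $\Phi_p:\fa\to\R^N$ be a linear map depending continuously on $p$. Suppose that each $\ker\Phi_p$ is a subalgebra of codimension at most $e$. Then there are $\fb\in\CD(\fa)$ with $\nu(\fa/\fb)\leq e$ and a nonempty open set of points $p$ at which $\Phi_p(\fb)=0$.
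\end{lem}

\begin{proof}
For each $\fb\in\CD(\fa)$ with $\nu(\fa/\fb)\leq e$, the set $\{p\mid\Phi_p(\fb)=0\}$ is closed. By Proposition \ref{keyProp} these finitely many sets cover $U$. So one of them has nonempty interior.
\end{proof}

\begin{cor}\label{ETcor}
If $\fg$ acts effectively on a manifold with orbits of dimension at most $e$, then $\nu(\fg)\leq e$.
\end{cor}

\begin{proof}
Apply Lemma \ref{familyLem} to the evaluation maps in a chart. Effectiveness forces $\fb=0$.
\end{proof}

By \eqref{dlEq}, and since $q=\dl$ on nilpotent algebras, this contains the bounds of Epstein and Thurston for such actions.

The next result reduces the computation of $d$ to simple algebras. It is not needed for the main theorem. The special role of $\mathfrak{so}(3)\oplus\mathfrak{so}(3)$ is familiar from compact transformation groups \cite{Man66}.

\begin{prop}\label{semisimpleProp}
Let $\fs$ be the direct sum of simple ideals $\fs_1,\dots,\fs_N$, exactly $c$ of which are isomorphic to $\mathfrak{so}(3)$. Then
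\[
d(\fs)=d(\fs_1)+\dots+d(\fs_N)-\lfloor c/2\rfloor.
\]
\end{prop}

\begin{proof}
Call the right side $\delta(\fs)$. We have $d(\mathfrak{so}(3))=2$, while the diagonal in $\mathfrak{so}(3)\oplus\mathfrak{so}(3)$ has codimension $3$. With Lemma \ref{subaddLem} this gives $d\leq\delta$.

Conversely, let $\fs\neq0$ and let $\fh\subset\fs$ contain no nonzero ideal. Choose a maximal proper subalgebra $\fm\supset\fh$, of codimension $e$, and let $\fc$ be the largest ideal in $\fm$. Then $\fh\cap\fc$ contains no nonzero ideal of $\fc$. By induction on dimension, $\delta(\fc)\leq\codim\fh-e$. Since $\delta(\fs)\leq\delta(\fc)+\delta(\fs/\fc)$, it suffices to prove $\delta(\fs/\fc)\leq e$. So we may assume $\fc=0$, and also $N\geq2$.

Let $\fs_i'$ be the ideal complementary to $\fs_i$. We have $\fs=\fm+\fs_i$, so $\fm\cap\fs_i'$ is an ideal and hence zero. Thus $\dim\fs_i'\leq e\leq\dim\fs_i$ for every $i$. This forces $N=2$, with $\fs_1\cong\fm\cong\fs_2$ of dimension $e$. If $\fs_1\cong\mathfrak{so}(3)$ then $\delta(\fs)=3=e$.

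Otherwise we need $2d(\fs_1)\leq\dim\fs_1$. For noncompact $\fs_1$ use a minimal parabolic subalgebra. For the compact classical algebras use spheres and complex and quaternionic projective spaces. For the compact exceptional algebras use $S^6$ and the symmetric spaces of dimensions $16$, $26$, $54$ and $112$ of $F_4$, $E_6$, $E_7$ and $E_8$.
\end{proof}

\section{Obstructions to Symmetry}\label{obstructionSect}

The orbits of a control action can have arbitrarily large dimension, so Corollary \ref{ETcor} does not bound $\nu$ in terms of $m$. Instead we apply Lemma \ref{familyLem} once for each entry of the signature.

\begin{thm}\label{lowerThm}
Suppose that $\fg$ has an effective control action on a static feedback linearizable system with $m$ controls and signature $\langle\rho_1,\dots,\rho_k\rangle$. Then there are ideals $\fg=\fb_{k+1}\supset\fb_k\supset\dots\supset\fb_1=0$ with
\[
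\nu(\fb_{j+1}/\fb_j)\leq\rho_j,\qquad 1\leq j\leq k.
\]
In particular, $\nu(\fg)\leq m$.
\end{thm}

\begin{proof}
By Lemma \ref{triangularLem} we may assume that $\fg$ acts by triangular fields on a box $U_{k+1}\subset J^{\bk}$. We construct $\fb_j\in\CD(\fg)$ and nonempty open sets $U_j\subset U_{j+1}$, by descending induction, so that
\begin{equation}\label{vanishEq}
\phi^a_Y=0\ \text{ on }U_j\quad\text{whenever }Y\in\fb_j\text{ and }k_a\geq j.
\end{equation}

Suppose that $\fb_{j+1}$ and $U_{j+1}$ are given. On $U_{j+1}$ the elements of $\fb_{j+1}$ annihilate $t$ and all chains of order greater than $j$. If $k_a=j$, then $\phi^a_Y$ depends only on these variables and on the $z^b_0$ with $k_b=j$. So for $Y,Y'\in\fb_{j+1}$ and $k_a=j$,
\[
\phi^a_{[Y,Y']}=\sum_{k_b=j}\Big(\phi^b_Y\frac{\partial\phi^a_{Y'}}{\partial z^b_0}-\phi^b_{Y'}\frac{\partial\phi^a_Y}{\partial z^b_0}\Big).
\]
It follows that, for each $p\in U_{j+1}$, the kernel of
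\[
\Phi_p:\fb_{j+1}\to\R^{\rho_j},\qquad Y\mapsto\big(\phi^a_Y(p)\big)_{k_a=j},
\]
is a subalgebra of codimension at most $\rho_j$. Lemma \ref{familyLem} provides $\fb_j\in\CD(\fb_{j+1})$ and $U_j$ satisfying \eqref{vanishEq} and $\nu(\fb_{j+1}/\fb_j)\leq\rho_j$.

At the last stage $\fb_1$ vanishes on $U_1$, so $\fb_1=0$. Lemma \ref{subaddLem} gives $\nu(\fg)\leq\sum\rho_j=m$.
\end{proof}

For semisimple algebras this determines the possible signatures.

\begin{cor}
A semisimple algebra $\fs$ has an effective control action on an open subset of $\CB_\kappa$ if and only if $\fs=\fs_1\oplus\dots\oplus\fs_k$ for ideals $\fs_j$, possibly zero, with $d(\fs_j)\leq\rho_j$.
\end{cor}

\begin{proof}
Necessity follows from Theorem \ref{lowerThm}, since $\fs\cong\bigoplus\fb_{j+1}/\fb_j$. For sufficiency, regard $d(\fs_j)$ of the variables $z^a_0$ with $k_a=j$ as coordinates on a local homogeneous space on which $\fs_j$ acts effectively, and prolong.
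\end{proof}

A symmetry of an orbitally linearizable system need not preserve the new time variable. There is still a bound in that case.

\begin{cor}
If $\fg$ acts effectively on an open subset of $\CB_\kappa$ by arbitrary infinitesimal symmetries, then $\nu(\fg)\leq m+2$. If $\rho_k>1$ then $\nu(\fg)\leq m+1$.
\end{cor}

\begin{proof}
If $\rho_k=1$, let $z$ be the chain of order $k$. The Cauchy bundle of $\CB_\kappa^{(k-1)}$ has the $e=3$ first integrals $t,z_0,z_1$. If $\rho_k>1$, the resolvent bundle of $\CB_\kappa^{(k-1)}$ has the $e=\rho_k+1$ first integrals $t$ and $z^a_0$ with $k_a=k$ \cite{Vas06}.

In both cases the bundle is preserved by all symmetries. So the elements of $\fg$ that annihilate these $e$ functions at a given point form a subalgebra. Lemma \ref{familyLem} gives $\fb_k\in\CD(\fg)$ with $\nu(\fg/\fb_k)\leq e$ that annihilates them on a box $U_k$. There $\fb_k$ has a control action satisfying \eqref{vanishEq} for $j=k$. The rest of the induction in Theorem \ref{lowerThm} gives $\nu(\fb_k)\leq m-\rho_k$. Hence $\nu(\fg)\leq m-\rho_k+e$.
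\end{proof}

\section{Construction of Invariant Brunovsk\'y Forms}\label{constructionSect}

A \emph{triangular action with $m$ chains} will mean an action by triangular fields on a nonempty open subset of some $J^{\bk}$, where $\bk$ has length $m$. We allow $k_a=0$. We also allow $m=0$, in which case $J^{\bk}$ is the $t$-axis.

\begin{lem}\label{freeLem}
Some prolongation of an effective triangular action is free on a nonempty open set.
\end{lem}

\begin{proof}
Let the action be defined on $U\subset J^{\bk}$, and let $U_i$ be the preimage of $U$ in $J^{\bk+i}$. The maximal orbit dimension $r_i$ on $U_i$ is nondecreasing in $i$ and at most $\dim\fg$. Choose $i$ with $r_i=r_{i+1}=r$. Choose $Y_1,\dots,Y_r\in\fg$ pointwise independent on a connected open set $O\subset U_i$.

Let $Y\in\fg$. On the preimage of $O$ in $U_{i+1}$ we have $Y=\sum c^\alpha Y_\alpha$. Projecting to $U_i$ shows that the $c^\alpha$ are smooth functions on $O$. In components,
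\[
D^j\phi^a_Y=\sum_\alpha c^\alpha D^j\phi^a_{Y_\alpha},\qquad j\leq k_a+i+1.
\]
Apply $D$ to the equation with index $j\leq k_a+i$ and subtract the equation with index $j+1$. This gives $\sum_\alpha(Dc^\alpha)D^j\phi^a_{Y_\alpha}=0$ for all $j\leq k_a+i$. By independence, $Dc^\alpha=0$.

A function $c$ on $O$ with $Dc=0$ is constant. Indeed, if $z^a_j$ were the highest variable of some chain on which $c$ depends, then $\partial(Dc)/\partial z^a_{j+1}=\partial c/\partial z^a_j$ would not vanish identically. So $c$ depends only on $t$, and then $\partial_tc=0$.

Thus $Y-\sum c^\alpha Y_\alpha$ is an element of $\fg$ that vanishes on $O$. It then vanishes on the image of $O$ in $U$, so it is zero. Hence $r=\dim\fg$.
\end{proof}

The next lemma shows that a quasi-abelian ideal costs one control, whatever its dimension and whether or not the extension splits.

\begin{lem}\label{extensionLem}
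Let $\fa\neq0$ be a quasi-abelian ideal of $\fg$. If $\bar\fg=\fg/\fa$ has an effective triangular action with $m$ chains, then $\fg$ has one with $m+1$ chains.
\end{lem}

\begin{proof}
By Lemma \ref{freeLem} we may assume that $\bar\fg$ acts freely on $U\subset J^{\bk}$. Let $G\to\bar G$ be the homomorphism of simply connected groups induced by $\fg\to\bar\fg$. Choose a transversal $\Sigma$ to the orbits and shrink $U$. This identifies $U$ with a neighbourhood of a point $(\sigma_0,1)$ in $\Sigma\times\bar G$, on which $\bar\fg$ acts by left-invariant fields. Since $t$ is invariant, it is a function on $\Sigma$, and $dt\neq0$ there.

Let $\ell_1,\dots,\ell_p$ be a basis of $\fa^*$, and put
\[
\fh(t)=\ker\big(\ell_1+t\ell_2+\dots+t^{p-1}\ell_p\big)\subset\fa.
\]
Each $\fh(t)$ is a hyperplane of $\fa$, and it is a subalgebra because $\fa$ is quasi-abelian. No nonzero vector lies in $\fh(t)$ for all $t$ in an interval.

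Let $\mathcal H$ be the distribution on $\Sigma\times G$ whose value at $(\sigma,g)$ is the right translate of $\fh(t(\sigma))$ by $g$. It is involutive, because $t$ is constant along it, and it is invariant under right translations. It has corank one in the vertical bundle of $\Sigma\times G\to\Sigma\times\bar G$. So near $(\sigma_0,1)$ its leaf space $E$ has as coordinates those of $U$ and one more function $w$.

The left-invariant fields of $G$ preserve $\mathcal H$. They descend to an action of $\fg$ on $E$ of the form
\[
Y=\bar Y+\psi_Y\,\partial_w,
\]
where $\bar Y$ is the given field on $U$ and $\psi_Y$ is a function on $E$. Regard $w$ as a new chain of order $k_{m+1}=0$. Its component may then depend on every coordinate of $E$, so this action is triangular.

Suppose that $Y$ vanishes on an open subset of $E$. Then $\Ad_gY\in\fh(t(\sigma))$ for all $(\sigma,g)$ in an open set. Fixing $g$ and varying $\sigma$ gives $\Ad_gY=0$. Hence the action is effective.
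\end{proof}

\begin{thm}[Symmetry algebras of linearizable systems]\label{mainThm}
Let $\fg$ be a finite-dimensional real Lie algebra with Levi factor $\fs$ and radical $\fr$, and let $m\geq1$. The following are equivalent.
\begin{enumerate}
\item $\fg$ has a control admissible action on an open subset of some Brunovsk\'y form with $m$ controls.
\item $\fg$ has an effective control action on some static feedback linearizable system with $m$ controls.
\item $m\geq d(\fs)+q(\fr)$.
\end{enumerate}
If these hold, and either $\fs\neq0$ or the inequality in (3) is strict, then the action in (1) can be chosen independent of $t$.
\end{thm}

\begin{proof}
Clearly (1) implies (2), and Theorem \ref{lowerThm} shows that (2) implies (3).

Assume (3), and put $q=q(\fr)$. Lemma \ref{distLem}, with $\fc=0$, gives ideals $\fr=\fb_0\supset\dots\supset\fb_q=0$ of $\fg$ with quasi-abelian quotients. These quotients are nonzero by the minimality of $q$.

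A subalgebra of $\fs\cong\fg/\fb_0$ that realizes $d(\fs)$ defines a local homogeneous space of dimension $d(\fs)$. The action on it is analytic and has zero kernel, so it is effective. Taking its coordinates as chains of order $0$ gives an effective triangular action of $\fg/\fb_0$. Now apply Lemma \ref{extensionLem} to $\fg/\fb_1,\dots,\fg/\fb_q$ in turn. This yields an effective triangular action of $\fg$ with $\nu(\fg)$ chains. Add $m-\nu(\fg)$ chains on which $\fg$ acts trivially.

By Lemma \ref{freeLem} we may assume that this action is free on $U\subset J^{\bk}$. Prolong it to the preimage of $U$ in $J^{\bk+2}$. By Lemma \ref{triangularLem} the result is a control action on a Brunovsk\'y form $\CB_\kappa$. Its $(t,x)$-space is $J^{\bk+1}$, where the action is free. By \eqref{bryantEq}, $\CB_\kappa^{(1)}\cap\ker dt$ is the vertical bundle of $J^{\bk+2}\to J^{\bk}$. Hence $\bG\cap\CB_\kappa^{(1)}=0$. Finally, $\dim\fg\leq\sum(k_a+1)<\sum(k_a+2)=n$. This proves (1).

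For the last assertion, suppose that the given action in Lemma \ref{extensionLem} has at least one chain and does not depend on $t$. After prolongation it is free on a product $I\times U_0$, where $I$ is an interval of times and $\dim U_0>\dim\bar\fg$. Carry out the proof of that lemma on $U_0$, with a coordinate on the transversal in place of $t$. The resulting action does not depend on $t$. If $\fs\neq0$, the induction starts with such an action. If $\fs=0$ and $m>\nu(\fg)$, start it with one of the trivial chains.
\end{proof}

The hypothesis in the last assertion cannot be dropped. We have $\nu(\R^2)=1$, realized by $\partial_z$ and $t\partial_z$. But two commuting fields of the form $\phi(z)\partial_z$ are linearly dependent over $\R$ on some interval.

\begin{exmp}
The sum of two Heisenberg algebras has $\nu=2$. With chains $(z_0,z_1)$ and $w$, its two summands act by
\[
\partial_{z_0},\ \ (z_0-tz_1)\partial_w,\ \ \partial_w
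\qquad\text{and}\qquad
t\partial_{z_0}+\partial_{z_1},\ \ tz_1\partial_w,\ \ t\partial_w.
\]
The functions $z_0-tz_1$ and $z_1$ are coordinates on the quotient group $\R^2$, as in Lemma \ref{extensionLem}.
\end{exmp}

By Lie's classification \cite{GKO92}, the only semisimple algebra with $d=1$ is $\mathfrak{sl}(2,\R)$. Those with $d=2$ are
\begin{equation}\label{planeList}
\mathfrak{so}(3),\quad\mathfrak{so}(3,1),\quad\mathfrak{sl}(2,\R)\oplus\mathfrak{sl}(2,\R),\quad\mathfrak{sl}(3,\R).
\end{equation}
Theorem \ref{mainThm} therefore gives complete lists for one and two controls.

\begin{cor}\label{smallCor}
The algebras that occur with one control are $\mathfrak{sl}(2,\R)$ and the quasi-abelian algebras. Those that occur with two controls are the algebras \eqref{planeList} and the algebras having a quasi-abelian ideal whose quotient occurs with one control.
\end{cor}

\section{Linearizable Quotients and Dynamic Feedback}\label{quotientSect}

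The paper \cite{KV25} closes by asking how large a symmetry group must be for the quotient to have the derived type of a Goursat bundle. The next theorem treats a related question, in which the groups and the number of controls are fixed and the system may vary.

\begin{thm}\label{quotientThm}
Let $\fh$ be a subalgebra of $\fg$ with normalizer $\fn$ and local group $H$, and let $m\geq1$.
\begin{enumerate}
\item Suppose that $\fg$ has a control admissible action on a system $\CV$ with $m$ controls. If $\CV/H$ is static feedback linearizable then $\nu(\fn/\fh)\leq m$.
\item Suppose that $\fh$ is an ideal and $\nu(\fg/\fh)\leq m$. Then $\fg$ has a control admissible action on some bracket generating system $\CV$ with $m$ controls for which $\CV/H$ is static feedback linearizable.
\end{enumerate}
\end{thm}

\begin{proof}
(1) The elements of $\fn$ project to symmetries of $\CV/H$ that annihilate $t$. The resulting action of $\fn/\fh$ is free, because that of $\fg$ is. Apply Theorem \ref{lowerThm}.

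(2) Take the action of $\bar\fg=\fg/\fh$ constructed in Theorem \ref{mainThm}. Identify its $(t,x)$-space locally with $\Sigma\times\bar G$. The admissible velocities form an invariant field of affine spaces. They can therefore be written as $T+\sum v^aC_a$, $v\in\R^m$, with invariant vector fields $T$ and $C_a$. Lift these to invariant fields on $\Sigma\times G$.

Let $R_1,\dots,R_p$ be the right-invariant fields given by a basis of $\fh$. They commute with the action, and they span the tangent spaces of the $H$-orbits because $\fh$ is an ideal. Put
\[
T_v=T+\sum_av^aC_a+\sum_{i=1}^p(v^1)^{i+1}R_i,\qquad
\CV=\spn\{T_v,\partial_{v^1},\dots,\partial_{v^m}\},
\]
and let $\fg$ act trivially on $v$. Then $\CV$ is invariant and $\CV/H$ is the Brunovsk\'y form we started from.

Bracketing $T_v$ with $\partial_{v^1}$ between $2$ and $p+1$ times produces all the $R_i$. Since $\CV/H$ is bracket generating, so is $\CV$. The bundle $\CV^{(1)}\cap\ker dt$ is spanned by the $2m$ fields $\partial_{v^a}$ and $[\partial_{v^a},T_v]$. It projects isomorphically onto the corresponding bundle of $\CV/H$, so $\bG\cap\CV^{(1)}=0$. The other two conditions for control admissibility hold by construction.
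\end{proof}

Taking $\fh=\fg$ and $m=1$ in (2) shows that bracket generating systems in general place no restriction on $\fg$.

The cascade method of \cite{CKV24} begins with a static feedback linearizable quotient $\CV/H$. It prescribes some chains of that quotient as functions of time and restricts $\CV$ accordingly. This is called a partial contact curve reduction, and the method needs the reduced system to be static feedback linearizable.

\begin{cor}\label{cascadeCor}
Let $\fh$ act control admissibly on a system $\CV$ with $m$ controls, with $\CV/H$ static feedback linearizable. If a partial contact curve reduction along $m'$ chains, $0<m'<m$, is static feedback linearizable, then $\nu(\fh)\leq m-m'$. In particular, when $m=2$ the algebra $\fh$ is quasi-abelian or isomorphic to $\mathfrak{sl}(2,\R)$.
\end{cor}

\begin{proof}
The reduced system has $m-m'$ controls. It lives on a submanifold defined by equations among $H$-invariant functions. So it inherits a free control action of $\fh$, and Theorem \ref{lowerThm} applies.
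\end{proof}

Say that a dynamic feedback linearization \emph{preserves} a control action of $\fg$ if the closed loop system has a control action of $\fg$ for which its submersion onto $M$ is equivariant. The compensator need not be endogenous. Call a flat output $y$ \emph{equivariant} if $Yy$ is a function of $(t,y)$ for every prolonged $Y\in\fg$.

\begin{cor}\label{dynamicCor}
Let $\fg$ have an effective control action on a system with $m$ controls. A dynamic feedback linearization that preserves the action has at least $\nu(\fg)$ controls. If $m<\nu(\fg)$ then there is no equivariant flat output of any order.
\end{cor}

\begin{proof}
A lift of an effective action through a submersion is effective, so the first claim follows from Theorem \ref{lowerThm}. An equivariant flat output gives a triangular action on $(t,y)$-space with $m$ chains of order $0$. An element that vanishes on an open subset of this space annihilates all derivatives of $y$ there, and hence $x$ and $u$. So this action is effective, and Theorem \ref{lowerThm} applies to its first prolongation.
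\end{proof}

\begin{exmp}\label{brockettExmp}
The nonholonomic integrator
\[
\dot x=u,\qquad\dot y=v,\qquad\dot z=xv-yu
\]
is flat where $u\neq0$. A flat output is $(x,w)$ with $w=z-xy$, since $\dot w=-2y\dot x$. The fields
\[
\partial_x+y\partial_z,\qquad\partial_y-x\partial_z,\qquad\partial_z,\qquad
x\partial_y-y\partial_x+u\partial_v-v\partial_u
\]
give an effective control action of the oscillator algebra. By Example \ref{oscillatorExmp} this algebra has $\nu=3$. Hence no dynamic feedback linearization with two controls preserves these four symmetries, whatever the dimension of the compensator.
\end{exmp}

\section{Extended Example: PVTOL}\label{pvtolSect}

With constants normalized as in \cite{KV25}, the PVTOL system is
\[
\ddot x=-u_1\sin\theta+hu_2\cos\theta,\qquad
\ddot z=u_1\cos\theta+hu_2\sin\theta-1,\qquad
\ddot\theta=u_2.
\]
Its control symmetry algebra is computed in \cite{KV25}. The Levi factor is $\mathfrak{sl}(2,\R)$. The radical has a basis $X_4,\dots,X_8$ whose only nonzero brackets are $[X_4,X_i]=-X_i$ for $i\geq5$. So the radical is quasi-abelian and $\nu=2$, which is the largest value possible for a Brunovsk\'y form with two controls.

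Here the whole algebra does act on a linearization. Take the usual flat output in a freely falling frame,
\[
y_1=x-h\sin\theta,\qquad y_2=z+h\cos\theta+t^2/2,
\]
and put $v=u_1-h\dot\theta^2$. Then $\ddot y=v(-\sin\theta,\cos\theta)$. The eight symmetries become the generators of the transformations $y\mapsto Ay+b+ct$, with $A\in GL(2,\R)$ and $b,c\in\R^2$.

Corollary \ref{cascadeCor} shows that not every linearizable quotient leads to a cascade. Consider the Euclidean subalgebra $\mathfrak e(2)$, which translates $y$ and rotates $y$ and $\theta$ together. It acts freely on $(y,\theta)$-space, so it is control admissible. The invariant states are
\[
\alpha=\dot y_1\cos\theta+\dot y_2\sin\theta,\qquad
\beta=-\dot y_1\sin\theta+\dot y_2\cos\theta,\qquad
\omega=\dot\theta,
\]
and the quotient is
\[
\dot\alpha=\omega\beta,\qquad\dot\beta=v-\omega\alpha,\qquad\dot\omega=u_2.
\]
Where $\omega\neq0$ this is static feedback linearizable, with outputs $\alpha$ and $\omega$ and signature $\langle1,1\rangle$. However, $\nu(\mathfrak e(2))=2$. So no partial contact curve reduction along one chain is static feedback linearizable, for any choice of Brunovsk\'y coordinates on the quotient and any curve.

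\section{An Open Question}\label{openSect}

Our results place no restriction on compensators that break the symmetry, and Example \ref{brockettExmp} shows that a flat system with $m$ controls can have $\nu(\fg)>m$. Is $\nu(\fg)$ bounded in terms of $m$ for effective control actions on flat systems? In particular, is $\nu(\fg)\leq3$ when $m=2$? Such a bound would allow one to disprove flatness from the symmetry algebra alone.

\end{document}
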